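# Order-Sharp Damping Thresholds for the Long Barzilai–Borwein Step in Strongly Convex $\ell_1$-Regularized Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Barzilai–Borwein algorithm of Xiao, Wu and Qi for $\ell_1$-regularized minimization has two stabilizing devices: a nonmonotone line search, and a parameter $h\in(0,1]$ that damps the trial step. We determine, up to absolute constants, how small $h$ must be if the line search is removed. Consider the long Barzilai–Borwein step on $\ell_1$-regularized least squares problems whose Hessian is positive definite with condition number at most $\kappa$. The threshold in $h$ is of order $\kappa^{-1/3}$ for local convergence and of order $\kappa^{-1}$ for global convergence. Local convergence holds in every dimension, without strict complementarity, whenever $h^3\kappa<2-h$. Conversely, for every $h$ we construct a problem in at most three variables, with $\kappa=O(h^{-3})$, that has cycles in every neighborhood of its degenerate minimizer. For all small $h$, and for either Barzilai–Borwein step, we also construct a cycle with $\kappa=O(1/h)$ and a nondegenerate minimizer. The cycles start from specially chosen initial data.

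## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^n}\ F(x)=f(x)+\mu\|x\|_1, \tag{1.1}$$
where $f$ is smooth and $\mu>0$. Xiao, Wu and Qi [14] solve it by a nonmonotone Barzilai–Borwein (BB) algorithm, NBBL1. Its distinctive feature is that $\|x+d\|_1$ is modeled by a difference quotient with increment $h\in(0,1]$. Their experiments favor $h\in[0.7,0.8]$, while their convergence theorem relies on the line search and makes no use of $h$ being small. We ask how far that theorem can be improved by letting $h$ do the work of the line search.

### 1.1. Problem formulations

Let $\mathcal S_\nu(v)=\operatorname{sgn}(v)\max\{|v|-\nu,0\}$, componentwise. If NBBL1 uses the recommended initial stepsize $h$ and does not backtrack, then
$$x_{k+1}=\mathcal S_{\mu t_k}\big(x_k-t_k\nabla f(x_k)\big),\qquad t_k=h/\lambda_k. \tag{1.2}$$
With $s_k=x_{k+1}-x_k$ and $y_k=\nabla f(x_{k+1})-\nabla f(x_k)$, the coefficient $\lambda_{k+1}$ is one of
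$$\lambda^{\rm I}=\frac{s_k^\top y_k}{\|s_k\|^2},\qquad \lambda^{\rm II}=\frac{\|y_k\|^2}{s_k^\top y_k}. \tag{1.3}$$
These give the long and the short BB step [1], respectively. Throughout, $\|\cdot\|$ is the Euclidean norm.

Our main model is
$$\min_{x\in\mathbb R^n}\ \tfrac12\|Ax-b\|^2+\mu\|x\|_1,\qquad A^\top A\succ0. \tag{1.4}$$
We write $\sigma$ and $L$ for the extreme eigenvalues of $A^\top A$, $\kappa=L/\sigma$ for the condition number, and $x^*$ for the minimizer.

Iteration (1.2) is *globally convergent* on (1.4) if $x_k\to x^*$ for all $x_0$ and all $\lambda_0\in[\sigma,L]$. It is *locally convergent* if the same holds for all $x_0$ in some neighborhood of $x^*$. Let $h_{\rm loc}(\kappa)$ be the supremum of those $h\in(0,1]$ for which (1.2) with $\lambda^{\rm I}$ is locally convergent on every problem (1.4) with condition number at most $\kappa$, in every dimension. Define $h_{\rm glob}(\kappa)$ in the same way for global convergence.

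### 1.2. Existing results

The first group of results concerns smooth problems. On strictly convex quadratics the BB method converges without line search [12], and does so R-linearly [4]. Yang and Yuan [15] recently found the sharp asymptotic rate, including a local version for nonquadratic functions. Global convergence can fail for strongly convex nonquadratic functions [2].

The second group concerns constraints and regularizers. The closest work to ours is that of Dai and Fletcher [3], who showed that the undamped projected BB method can cycle on a box-constrained quadratic program. SpaRSA [13, 6] and NBBL1 exclude cycles by the line search of Grippo, Lampariello and Lucidi [5].

The third group removes the line search by bounding the step adaptively, including its growth from one iteration to the next [9, 11, 8]. These results do not apply to a fixed multiple of the BB step.

For (1.2) itself, the classical contraction argument (see, e.g., [7]) gives convergence when $h\kappa<2$. We know of no earlier result that improves the order of this condition at arbitrary minimizers, or that bounds how far it can be improved as $h\to0$.

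### 1.3. Contributions and organization

**Theorem 1.1.** *There is an absolute constant $C$ such that, for all $\kappa\ge2$,*
$$\kappa^{-1/3}\le h_{\rm loc}(\kappa)\le C\kappa^{-1/3},\qquad 2\kappa^{-1}\le h_{\rm glob}(\kappa)\le C\kappa^{-1}.$$

The bound $h_{\rm glob}\ge2/\kappa$ is the classical one. The other three are our contribution.

In particular, no fixed $h$ can replace the line search for all condition numbers, even arbitrarily close to the solution. The longest step available to (1.2) is $h\kappa/L$. A global guarantee therefore confines all steps to $O(1/L)$, as in ordinary iterative shrinkage, whereas a local guarantee allows steps of order $\kappa^{2/3}/L$. The local sufficient condition also holds for nonconvex $f$ and for underdetermined least squares, under a restricted second-order condition.

Section 2 states the algorithm and reduces its local behavior to an iteration on a cone. Section 3 proves convergence, and Section 4 constructs the cycles. Section 5 treats bound constraints and the trace norm. Section 6 concludes.

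## 2. Algorithm

### 2.1. Preliminary results

Let $\mathcal C$ be a closed convex cone with polar $\mathcal C^\circ$ and projection $P_{\mathcal C}$. Moreau's decomposition gives
$$v-P_{\mathcal C}v\in\mathcal C^\circ,\qquad (v-P_{\mathcal C}v)^\top P_{\mathcal C}v=0,\qquad \|P_{\mathcal C}v\|=\operatorname{dist}(v,\mathcal C^\circ). \tag{2.1}$$

We also use the Poincaré–Miranda theorem [10]. Let $G$ be a continuous map from a compact box in $\mathbb R^n$ to $\mathbb R^n$. If each $G_i$ is nonpositive on the face where the $i$-th variable is smallest and nonnegative on the opposite face, then $G$ has a zero.

Let $x^*$ be a stationary point of (1.1) and $g^*=\nabla f(x^*)$. Its *critical cone* is the product of the sets
$$\mathcal C_i=\begin{cases}\mathbb R,& x_i^*\ne0,\\ \{0\},& |g_i^*|<\mu,\\ \{v: g_i^*v\le0\},& x_i^*=0,\ |g_i^*|=\mu.\end{cases}$$
We call $x^*$ *degenerate* if the third case occurs. The following reduction is standard.

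**Lemma 2.1.** *Let $\nabla f$ be continuous, let $\mathcal C$ be the critical cone at $x^*$, and let $t$ range over a compact subset of $(0,\infty)$. For all $x$ close enough to $x^*$,*
$$\mathcal S_{\mu t}(x-t\nabla f(x))=x^*+P_{\mathcal C}v,\qquad v=x-x^*-t(\nabla f(x)-g^*).$$

*Proof.* The argument of $\mathcal S_{\mu t}$ is $x^*-tg^*+v$, and $v\to0$ uniformly in $t$ as $x\to x^*$. Let $v$ be small.

If $x_i^*\ne0$, then $g_i^*=-\mu\operatorname{sgn}x_i^*$ and the $i$-th output is $x_i^*+v_i$. If $|g_i^*|<\mu$, the output is $0$. If $x_i^*=0$ and $g_i^*=-\mu$, it is $\max\{v_i,0\}$. The case $x_i^*=0$, $g_i^*=\mu$ is symmetric. ∎

### 2.2. Algorithm

> **Algorithm 1 (NBBL1 without line search).**
>
> **Initialization.** Choose $x_0$, $h\in(0,1]$, bounds $0<\lambda_{\min}\le\lambda_{\max}$, and $\lambda_0\in[\lambda_{\min},\lambda_{\max}]$. Set $k=0$.
>
> **Step 1.** Compute $x_{k+1}$ by (1.2). Stop if $x_{k+1}=x_k$.
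>
> **Step 2.** Compute $\lambda_{k+1}$ by (1.3) and truncate it to $[\lambda_{\min},\lambda_{\max}]$.
>
> **Step 3.** Increase $k$ by one and go to Step 1.

**Remark 1.** The safeguards in [14] are very wide, such as $[10^{-30},10^{30}]$. For problem (1.4) we always assume that they contain $[\sigma,L]$, so that they are inactive.

For a given matrix $Q\succ0$, write $R(s)=s^\top Qs/\|s\|^2$. By Lemma 2.1, near the minimizer of (1.4) the errors $e_k=x_k-x^*$ of Algorithm 1 with $\lambda^{\rm I}$ satisfy
$$e_{k+1}=P_{\mathcal C}(e_k-t_kQe_k),\qquad t_{k+1}=h/R(e_{k+1}-e_k), \tag{2.2}$$
where $Q=A^\top A$. A *cycle* is a nonconstant run in which both the points and the steps are periodic. In a cycle, $\lambda_0$ is the BB coefficient of the closing displacement, so it lies in $[\sigma,L]$.

**Lemma 2.2.** *Let $Q\succ0$, and let $\mathcal C$ be an intersection of half-spaces through the origin with mutually orthogonal normals. Suppose that (2.2) has a cycle. Then there is a problem (1.4), with $A^\top A$ orthogonally similar to $Q$, on which Algorithm 1 with $\lambda^{\rm I}$ has a cycle in every neighborhood of $x^*$.*

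*Proof.* After an orthogonal change of variables, $\mathcal C=\mathbb R^p\times\mathbb R_+^{n-p}$. Let $x^*$ consist of $p$ ones followed by zeros, and set $A=Q^{1/2}$ and $b=Ax^*+\mu A^{-1}\mathbf 1$. Then $\nabla f(x)=Q(x-x^*)-\mu\mathbf 1$, so $x^*$ is the minimizer and $\mathcal C$ is its critical cone.

Multiplying all $e_k$ by $\varepsilon>0$ preserves (2.2). By Lemma 2.1, $x^*+\varepsilon e_k$ is a cycle of Algorithm 1 for all small $\varepsilon$. ∎

## 3. Convergence analysis

**Assumption 1.** The function $f$ is twice continuously differentiable near a stationary point $x^*$ of (1.1). The set $J=\{i:|g_i^*|=\mu\}$ is nonempty. The principal submatrix $Q$ of $\nabla^2f(x^*)$ on $J$ satisfies $\sigma I\preceq Q\preceq LI$, with $0<\sigma\le L\le\lambda_{\max}$. We put $\kappa=L/\sigma$.

If $J$ is empty, Lemma 2.1 shows that $x^*$ is reached in one step from nearby points.

A long step can increase both the objective and the distance to $x^*$. The next lemma bounds the increase in distance by a multiple of the decrease term of the preceding step. The resulting Lyapunov function, a squared distance plus a weighted earlier objective value, is of the type used by Malitsky and Mishchenko [9]. Here the cone structure takes the place of their bound on stepsize growth.

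**Lemma 3.1.** *Let $\mathcal C$ be a closed convex cone and $\sigma I\preceq Q\preceq LI$. Let $e_0\in\mathcal C$ and $e_{j+1}=P_{\mathcal C}(e_j-t_jQe_j)$ with $t_j>0$, for $j=0,1$. Put $s=e_1-e_0$ and $q_j=e_j^\top Qe_j$. If $t_0\le h/\sigma$ and $t_1s^\top Qs\le h\|s\|^2$, then*
$$\|e_2\|^2\le\|e_1\|^2-(2-h)\,t_1q_1+h^3\kappa\,t_0q_0. \tag{3.1}$$

*Proof.* Let $\xi=-s/t_0-Qe_0$. By (2.1), $\xi\in\mathcal C^\circ$ and $\xi^\top e_1=0$. If $s=0$, this gives $q_0=0$, and all three points vanish.

Otherwise put $\ell=R(s)$. Since $\xi^\top s=-\xi^\top e_0\ge0$,
$$\|s\|^2/t_0\le-e_0^\top Qs=-e_1^\top Qs+\ell\|s\|^2.$$
The Cauchy–Schwarz inequality in the $Q$-inner product yields
$$\|s\|\le t_0\sqrt{\ell q_0},\qquad (1/t_0-\ell)\|s\|\le\sqrt{\ell q_1}. \tag{3.2}$$

Let $u=Qe_1+\xi=Qs-s/t_0$. Then
$$\|u\|^2=\big[(1/t_0-\ell)^2-\ell^2\big]\|s\|^2+\|Qs\|^2.$$
The first term is nonpositive if $1/t_0<\ell$. Otherwise it is at most $\ell q_1$, by (3.2). The second term is at most $L\ell\|s\|^2$. Using (3.2) again,
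$$\|u\|^2\le\ell q_1+L\ell^2t_0^2q_0.$$

Since $t_1\xi\in\mathcal C^\circ$, (2.1) gives $\|e_2\|\le\|e_1-t_1u\|$. As $u^\top e_1=q_1$ and $t_1\ell\le h$, we obtain
$$\|e_2\|^2\le\|e_1\|^2-2t_1q_1+ht_1q_1+h^2Lt_0^2q_0.$$
Now $Lt_0\le h\kappa$ proves (3.1). ∎

**Theorem 3.2.** *Suppose that Assumption 1 holds and $h^3\kappa<2-h$. There is a neighborhood of $x^*$ from which Algorithm 1, with either coefficient in (1.3) and any admissible $\lambda_0$, stops at $x^*$ or converges to it R-linearly.*

*Proof.* Suppose that $x_0,\dots,x_k$ lie within distance $\varrho$ of $x^*$, and let $o(\cdot)$ refer to $\varrho\to0$. All steps lie in $[h/\lambda_{\max},h/\lambda_{\min}]$. By Lemma 2.1, $e_{j+1}\in\mathcal C$ and $\|e_{j+1}\|\le K\|e_j\|$ for $j\le k$, with a constant $K$.

Vectors in $\mathcal C$ are supported on $J$. Working in $\mathbb R^J$, for $1\le j\le k$ we have
$$e_{j+1}=P_{\mathcal C}\big(e_j-t_jQe_j+o(\|e_j\|)\big). \tag{3.3}$$
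If the algorithm stops at $e_j$, then $e_j\in\mathcal C$ and (3.3) holds with $e_{j+1}=e_j$. By (2.1), $e_j^\top Qe_j=o(\|e_j\|^2)$, so $e_j=0$. Assume from now on that it does not stop.

The Hessian is continuous, $\lambda^{\rm II}\ge\lambda^{\rm I}$ whenever $\lambda^{\rm I}>0$, and $\lambda_{\max}\ge L$. Hence, for $2\le j\le k$,
$$t_jR(s_{j-1})\le h+o(1),\qquad t_j\le h/\sigma+o(1). \tag{3.4}$$

Fix $\omega\in(h^3\kappa,2-h)$ and set $V_k=\|e_k\|^2+\omega t_{k-1}e_{k-1}^\top Qe_{k-1}$. We claim that, for some $\varrho>0$ and $\vartheta<1$, every such run with $k\ge3$ satisfies $V_{k+1}\le\vartheta V_k$.

If not, take violating runs with $\varrho\to0$ and $\vartheta\to1$. Divide $(e_{k-1},e_k,e_{k+1})$ by $\|e_{k-1}\|$, and pass to a subsequence on which these vectors and $(t_{k-1},t_k)$ converge. By (3.3) and (3.4), the limit satisfies the hypotheses of Lemma 3.1, with $\|e_0\|=1$ and $V_2\ge V_1$. But (3.1) gives
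$$V_2\le V_1-(\omega-h^3\kappa)t_0q_0<V_1.$$
This proves the claim.

If $\|e_0\|$ is small enough, then $\|e_j\|\le\varrho$ for $j\le3$ and $V_3\le\varrho^2$. By induction, $\|e_k\|^2\le V_k\le\vartheta^{k-3}V_3$ for all $k\ge3$. ∎

## 4. Cycling examples

The first two examples use the mechanism of Dai and Fletcher [3], in which a projection follows an overshooting step. They have to be scale invariant, and the first has to attain the right dependence on $h$. The third example uses the kinks of the $\ell_1$-norm away from the solution.

### 4.1. Local cycles for $h\le3/4$

Let $Q=\operatorname{diag}(\sigma,1)$ with $\sigma<1$, and write $e_k=(z_k,a_k)$. Call a step of (2.2) *free* if the projection does not act. Let $r_k=a_k/(\sigma z_k)$ be the slope of the gradient. Free steps obey
$$z_{k+1}=(1-\sigma t_k)z_k,\quad a_{k+1}=(1-t_k)a_k,\quad r_{k+1}=\varphi(t_k)r_k,\quad t_{k+1}=\Theta(r_k), \tag{4.1}$$
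where
$$\varphi(t)=\frac{1-t}{1-\sigma t},\qquad \Theta(r)=h\,\frac{1+r^2}{\sigma+r^2}=h+\frac{h(1-\sigma)}{\sigma+r^2}.$$
The function $\varphi$ is decreasing on $[0,1/\sigma)$, and $\Theta$ decreases from $h/\sigma$ to $h$ as $|r|$ grows.

In the cycle below, short steps make $a_k$ almost zero. Two long steps then reduce $z$ by $O(h)$ and raise $a$ to order $h^2/\sqrt\sigma$. Projection onto a line of slope of order $\sqrt h$ adds about $h^{5/2}/\sqrt\sigma$ to $z$. Gain and loss balance when $\sigma$ is of order $h^3$.

**Lemma 4.1.** *There is an absolute constant $\gamma$ with the following property. For every $h\in(0,3/4]$ and $\sigma=h^3/\gamma$, there is $m>0$ such that (2.2) has a cycle for $Q=\operatorname{diag}(\sigma,1)$ and $\mathcal C=\{a\le mz\}$.*

*Proof.* We take $\gamma$ large. The symbol $o(\cdot)$ refers to $\gamma\to\infty$, uniformly in $h$ and all parameters below. We write $X\asymp Y$ if $c_1Y\le X\le c_2Y$ for absolute constants $c_1,c_2>0$.

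We run (4.1) from $e_0=(1,m)$, so that $r_0=m/\sigma$. The parameters range over the rectangle
$$t_0\in[h,7/8],\qquad \tau\in\big[1,\,1+\sqrt{\sigma/h}\,\big].$$
Let $\rho(\tau)>0$ solve $\Theta(\rho(\tau))=\tau$. Whenever $t=\Theta(r)\le2$,
$$r^2(t-h)=h-\sigma t=(1+o(1))h. \tag{4.2}$$
In particular, $\rho(\tau)^2=(1+o(1))h/(1-h)$ and $\rho(1)/2\le\rho(\tau)\le\rho(1)$.

*Step 1: choice of $m$.* We find a fixed integer $N\ge3$ and a continuous function $m(t_0,\tau)\in[8\sqrt h,\,2^{13}\sqrt h]$ for which
$$r_0>r_1>\dots>r_N=\rho(\tau). \tag{4.3}$$

In this step only, replace $\varphi$ by $\varphi_+=\max\{\varphi,0\}$. Then $r_{k+1}=r_k\,\varphi_+(\Theta(r_{k-1}))$, and $\varphi_+\circ\Theta$ is nondecreasing on $[0,\infty)$. By induction, two nonnegative solutions satisfy, for any $K\ge1$,
$$r_0'\ge Kr_0,\quad r_1'\ge Kr_1\quad\Longrightarrow\quad r_k'\ge Kr_k\ \text{ for all }k. \tag{4.4}$$

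Let $\bar r_k$ be the solution with $m=2^{10}\sqrt h$ and $t_0=h$. It tends to zero, because $\bar r_{k+1}\le\varphi(h)\bar r_k$. Let $N$ be the last index with $\bar r_N\ge\rho(1)$. Since $\bar r_0\ge2^{10}\gamma$, its first three steps are at most $7/8$. Hence $\bar r_j\ge8^{-j}\bar r_0$ for $j\le3$, and $N\ge3$.

Now fix $(t_0,\tau)$ and note that $r_0/8\le r_1\le r_0$.

- For $m=2^{13}\sqrt h$, (4.4) gives $r_N\ge\bar r_N\ge\rho(\tau)$.
- For $m=8\sqrt h$, we have $\bar r_1\ge2r_0$ and $\bar r_2\ge2r_1$. Applying (4.4) to the shifted sequence gives $r_N\le\bar r_{N+1}/2<\rho(\tau)$.

Some intermediate $m$ therefore gives $r_N=\rho(\tau)$. It is unique, since multiplying $m$ by $K>1$ multiplies $r_N$ by at least $K$. Uniqueness and compactness imply that $m(t_0,\tau)$ is continuous.

As $r_N>0$, the steps $t_0,\dots,t_{N-1}$ are less than $1$. The truncation was thus inactive, and (4.3) holds for (4.1) itself.

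*Step 2: the next five steps.* By (4.3), $t_1\le\dots\le t_{N+1}=\tau$. For $1\le k\le N$, (4.1) and (4.2) give
$$t_k-h=(1+o(1))(t_{k+1}-h)(1-t_{k-1})^2. \tag{4.5}$$
Hence $t_k\ge(1+o(1))\,t_{k+1}(1-t_{k-1})^2$.

For $k=N$ this forces $t_N\ge1/3$, since otherwise the right side would be at least $4/9-o(1)$. For $k=N-1$ it then forces $t_{N-1}\ge1/5$, since otherwise the right side would be at least $16/75-o(1)$. Returning to (4.5) with $k=N$, we get $t_N-h\le\frac23(1-h)$. Thus
$$1/3\le t_N\le11/12.$$
It follows that $r_{N+1}\asymp\sqrt h$ and
$$t_{N+2}-h=(1+o(1))\frac{1-h}{(1-t_N)^2},\qquad\text{so}\qquad t_{N+2}-1\asymp1.$$
Since $t_{N+1}=\tau$, we obtain
$$-r_{N+2}\asymp r_{N+3}\asymp\sqrt h\,(\tau-1)\le\sqrt\sigma,\qquad t_{N+3}\asymp t_{N+4}\asymp h/\sigma. \tag{4.6}$$

All $z_k$ are positive, since $\sigma t_k\le h<1$. From $\varphi(t)\le e^{-(1-\sigma)t}$ we have
$$(1-\sigma)\sum_{k<N}t_k\le\log(r_0/r_N)=O(\log(1/\sigma)).$$
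Therefore $1-z_{N+3}=O(\sigma\log(1/\sigma))=o(h)$, and
$$0<1-z_{N+4}\le2h,\qquad 0<1-z_{N+5}\le3h. \tag{4.7}$$
Finally, $a_{N+3}=\sigma z_{N+3}r_{N+3}$ and (4.6) give
$$a_{N+4}\le0,\qquad a_{N+5}\asymp h^{5/2}(\tau-1)/\sigma. \tag{4.8}$$

*Step 3: closing the cycle.* Let $\hat r=(m-a_{N+4})/(1-z_{N+4})$ be the slope of $e_0-e_{N+4}$. Define
$$G_1=t_0-\Theta(\hat r),\qquad G_2=z_{N+5}+ma_{N+5}-1-m^2.$$
By (4.7) and (4.8), $\hat r\ge4/\sqrt h$, so $h<\Theta(\hat r)\le h+h^2/16<7/8$. Hence $G_1<0$ at $t_0=h$ and $G_1>0$ at $t_0=7/8$.

At $\tau=1$ we have $a_{N+5}=0$, so $G_2<0$. At $\tau=1+\sqrt{\sigma/h}$ we have $ma_{N+5}\asymp h\sqrt\gamma$, whereas $1-z_{N+5}+m^2=O(h)$. Thus $G_2>0$ there. The Poincaré–Miranda theorem gives a common zero of $G_1$ and $G_2$.

At this zero, $z_k>0$ and $r_k\le r_0$ for $k\le N+4$. These points lie in $\mathcal C$, so the first $N+4$ steps are indeed free. The equation $G_2=0$ says that
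$$(z_{N+5},a_{N+5})-(1,m)=\frac{1-z_{N+5}}{m}\,(-m,1).$$
This is a positive multiple of the outer normal of $\mathcal C$, so the next projected point is $e_0$. By $G_1=0$, the next step is $t_0$. ∎

### 4.2. Local cycles for $h\ge3/4$

For $h$ near $1$, a third variable keeps the short steps away from $1$.

**Lemma 4.2.** *There is an absolute constant $\sigma>0$ with the following property. For every $h\in[3/4,1]$, iteration (2.2) has a cycle of length four for*
$$Q=\begin{pmatrix}\sigma&0&0\\0&1&c\\0&c&\Lambda\end{pmatrix},\qquad \mathcal C=\{(z,a,w):a\le mz,\ w\ge0\},$$
*with some $m>0$, $c\in(0,0.11]$ and $\Lambda\in[2,5]$. The spectrum of $Q$ lies in $[\sigma,6]$.*

*Proof.* Let $\sigma$ be small, $t_0=1/2$, and $t_1\in[0,1/2]$. All $O(\sigma)$ terms are uniform in $h$ and $t_1$.

Starting from $(z_1,a_1)=(1,40\sigma^2)$, use (4.1) to define $t_2,t_3$ and $(z_k,a_k)$ for $k=2,3,4$. Since $r_1$ and $r_2$ are $O(\sigma)$, both $\sigma t_2$ and $\sigma t_3$ equal $h+O(\sigma)$. Hence $a_2>0>a_3$, both are $O(\sigma)$, and
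$$0<z_3=1-h+O(\sigma),\quad z_4=(1-h)^2+O(\sigma),\quad a_4=40(1-t_1)h^2+O(\sigma)\in[11,41].$$

Put $z_0=(1-\sigma/2)^{-1}$, and let $a_0$ be the smaller root of
$$a_0(a_4-a_0)=z_0(z_0-z_4). \tag{4.9}$$
The right side is $h(2-h)+O(\sigma)\in[0.93,1.01]$, so $a_0\in[0.02,0.1]$. Set $m=a_0/z_0$, and define $c,w_0>0$ by
$$cw_0=a_0-2a_1,\qquad w_0=-ct_3a_3. \tag{4.10}$$
Since $-t_3a_3=a_4-a_3$, we have $w_0^2=h(2-h)+a_0^2+O(\sigma)\in[0.93,1.02]$, and $c\le0.11$.

Let $e_0=(z_0,a_0,w_0)$ and $e_k=(z_k,a_k,0)$ for $k=1,2,3$. These points lie in $\mathcal C$. The closing displacement is $s_3=e_0-e_3=(h,a_0,w_0)+O(\sigma)$. Define $\Lambda$ by $R(s_3)=2h$. This gives
$$\Lambda=2h+\frac{2h^3+(2h-3)a_0^2}{w_0^2}+O(\sigma)\in[2,5].$$
The spectral bound follows from Gershgorin's theorem.

The projection acts separately on $(z,a)$ and on $w$. We check the four steps.

- By (4.10) and $\Lambda\ge2$, the vector $e_0-t_0Qe_0$ has first components $(z_1,a_1)$ and a negative third component. It projects to $e_1$.
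- For $k=1,2$, the third component before projection is $-ct_ka_k\le0$, so the next point is $e_{k+1}$.
- By (4.10), $e_3-t_3Qe_3=(z_4,a_4,w_0)$. By (4.9) and $a_4>a_0$, the vector $(z_4-z_0,a_4-a_0)$ is a positive multiple of $(-m,1)$. The projection is $e_0$.

The steps $t_2$, $t_3$ and $t_0$ obey (2.2) by construction. It remains to choose $t_1$. We have $s_0=e_1-e_0=-(0,a_0,w_0)+O(\sigma)$, so $s_0^\top Qs_0=s_3^\top Qs_3+O(\sigma)$. Therefore
$$\frac{h}{R(s_0)}=\frac{a_0^2+w_0^2}{2(h^2+a_0^2+w_0^2)}+O(\sigma)\in[0.2,0.4].$$
The left side is continuous in $t_1\in[0,1/2]$, so it equals $t_1$ for some $t_1\in[0.2,0.4]$. ∎

Lemmas 2.2, 4.1 and 4.2 together prove the following.

**Theorem 4.3.** *There is an absolute constant $C_1$ such that, for every $h\in(0,1]$, some problem (1.4) with $n\le3$, $\kappa\le C_1/h^3$ and a degenerate minimizer has a cycle of Algorithm 1 with $\lambda^{\rm I}$ in every neighborhood of $x^*$.*

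### 4.3. Global cycles

**Theorem 4.4.** *There are absolute constants $h_0,C_2>0$ with the following property. For every $h\in(0,h_0]$ and either coefficient in (1.3), Algorithm 1 has a cycle on some problem (1.4) with $n=3$, $\kappa\le C_2/h$ and a nondegenerate minimizer.*

The cycle consists of short steps, at the end of which one coordinate crosses zero. The jump in its subgradient turns the displacement exactly into an eigenvector for $\sigma$. The resulting long step reflects the initial point through $x^*$.

*Proof.* *Step 1: the problem.* Let $\mu=1$ and
$$v=(\beta,2,1)^\top,\qquad Q=\sigma I+vv^\top,\qquad L=\sigma+5+\beta^2.$$
Take $x^*=(M,0,0)^\top$ with $M>0$, $A=Q^{1/2}$ and $b=Ax^*+A^{-1}(1,0,0)^\top$. Then $\nabla f(x^*)=(-1,0,0)^\top$, so $x^*$ is a nondegenerate minimizer.

Write $x-x^*=e=(z,a,w)$. We choose $M$ last, so large that $M+z>0$ at the finitely many points of the cycle. By the optimality condition of soft thresholding, a step $t$ then maps $e$ to $e'=(z',a',w')$ exactly when
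$$e'=e-t(Qe+\xi)\quad\text{for some }\xi\in\{0\}\times\partial|a'|\times\partial|w'|. \tag{4.11}$$
This rule is odd in $e$. It therefore suffices to find a run from $(e_0,t_0)$ to $(-e_0,t_0)$ with $e_0\neq0$.

Let $\lambda(s)$ be the chosen coefficient for a displacement $s$. For both choices,
$$(v^\top s)^2/\|s\|^2\le\lambda(s)\le L. \tag{4.12}$$

*Step 2: a candidate run.* Let $\Gamma$ be a large constant, $N=\lceil\Gamma/h\rceil$, and $h\le1/12$. The unknowns range over the box
$$t_0,\dots,t_N\in[h/6,h],\qquad T\in[1,\bar T],\qquad \beta\in[1/2,2/3],$$
where $\bar T$ is chosen below. Set $\sigma=h/T$. Then $L<6$ and $t_kL<1$.

For $k<N$, define
$$\pi_k(\ell)=\prod_{j=k}^{N-1}(1-t_j\ell)^{-1},\qquad \omega_k=\frac4{\|v\|^2}\Big(\frac{\pi_k(L)}{\pi_k(\sigma)}-1\Big),$$
and put
$$\psi=\sum_{k<N}t_k\pi_k(\sigma),\qquad \Omega=\sum_{k<N}t_k\pi_k(\sigma)\omega_k.$$
The numbers $\omega_k$ are positive and decrease with $k$.

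Let $g=3/L$ and $p=(p_1,0,p_3)$, where
$$p_3=-\frac{\Omega-\psi(1-g)}{1+\sigma\psi},\qquad p_1=\frac{g-p_3}{\beta}.$$
Let $\xi^\pm=(0,\pm1,-1)$, $d=(d_1,d_2,d_3)=Qp+\xi^-$, and $\tilde d=Qp+\xi^+$. Since $v^\top p=g$,
$$v^\top d=0,\qquad Qd=\sigma d,\qquad v^\top\tilde d=4.$$

Set $e_N=p$, and define $e_{N-1},\dots,e_0$ by solving $e_{k+1}=e_k-t_ku_k$ backwards, where $u_k=Qe_k+\xi^+$. From $u_{k+1}=(I-t_kQ)u_k$ and $u_N=\tilde d$, we get
$$u_k=\pi_k(\sigma)(\tilde d+\omega_kv),\qquad e_0=p+\psi\tilde d+\Omega v. \tag{4.13}$$
Write $e_k=(z_k,a_k,w_k)$. The choice of $p_3$ makes $w_0=0$. Finally put
$$e_{N+1}=p-t_Nd,\qquad \hat s=-e_0-e_{N+1},\qquad D=t_N+T(1-\sigma t_N)\in[T/2,2T].$$

*Step 3: the closing equations.* We solve
$$t_0-h/\lambda(\hat s)=0,\qquad t_{k+1}-h/\lambda(u_k)=0\quad(0\le k<N), \tag{4.14}$$
$$Dd_2-a_0=0, \tag{4.15}$$
$$d_1a_0-d_2(p_1+z_0)=0. \tag{4.16}$$

Let $\tau=\sum_{k<N}t_k\in[\Gamma/6,\Gamma+1]$. Telescoping gives $\sum_{k<N}t_k\pi_k(L)=(\pi_0(L)-1)/L$. Hence, for fixed $\Gamma$ and $h\to0$,
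$$\psi=\tau+o(1),\qquad \Omega=\frac4L\Big(\frac{e^{L\tau}-1}{L}-\tau\Big)+o(1).$$
These estimates are uniform on the box and independent of $\bar T$, because $\sigma\le h$.

Choose $\Gamma$ large and then $h_0$ small. For $h\le h_0$, this makes $(1+\psi)/\Omega$, $\sigma$ and $\sigma\|p\|$ uniformly as small as we wish, while $\Omega$ stays bounded in terms of $\Gamma$. Up to arbitrarily small errors, we then have
$$g\approx\frac3{5+\beta^2},\qquad d\approx(\beta g,\ 2g-1,\ g-1),$$
$$\frac p\Omega\approx\Big(\frac1\beta,0,-1\Big),\qquad \frac{e_0}\Omega\approx\Big(\beta+\frac1\beta,2,0\Big),\qquad -\frac{\hat s}\Omega\approx\Big(\beta+\frac2\beta,2,-1\Big).$$
In particular, using the exact formulas for $a_0$ and $p_3$,
$$0.1<d_2<0.2,\quad 0.4<-d_3<0.5,\quad \|\tilde d\|<4,\quad a_0\ge2\Omega,\quad -\Omega\le p_3<-1. \tag{4.17}$$

We now check the signs on the faces of the box.

- We have $v^\top(\tilde d+\omega_kv)=4+\omega_k\|v\|^2\ge\|\tilde d+\omega_kv\|$. The vector $(\beta+2/\beta,2,-1)$ has inner product at least $5.25$ with $v$, and norm at most $\sqrt{25.25}<5.25$. By (4.12), all coefficients in (4.14) lie in $[1,6]$. Each left side in (4.14) is therefore nonpositive when its own step equals $h/6$, and nonnegative when it equals $h$.
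- The left side of (4.15) is negative at $T=1$. It is positive at $T=\bar T$ if $\bar T$ is large enough in terms of $\Gamma$ alone.
- The left side of (4.16), divided by $\Omega$, is close to
$$\frac{\beta^4+7\beta^2-2}{\beta(5+\beta^2)}.$$
It is negative at $\beta=1/2$ and positive at $\beta=2/3$.

By the Poincaré–Miranda theorem, (4.14)–(4.16) have a solution.

*Step 4: verification.* The second component of each $u_k$ is positive, so $a_k$ decreases to $a_N=0$. The third component has the sign of $d_3+\omega_k$, which decreases with $k$. Thus $w_k$ cannot decrease after it has increased, and $w_k\le\max\{w_0,w_N\}=0$. The first $N$ steps therefore satisfy (4.11) with $\xi^+$. By (4.14), they generate the steps $t_1,\dots,t_N$.

By (4.17), $a_{N+1}<0$ and $w_{N+1}<0$, so the step from $e_N$ to $e_{N+1}$ satisfies (4.11) with $\xi^-$. Its displacement is an eigenvector for $\sigma$. The following step is thus $h/\sigma=T$.

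Equations (4.15) and (4.16) give $Dd_2=a_0$ and $Dd_1=p_1+z_0$. Hence
$$e_{N+1}-T(Qe_{N+1}+\xi^-)=p-Dd=-e_0+(0,0,\zeta),\qquad \zeta=p_3-Dd_3.$$
By (4.17), $D\ge10\Omega$, and so $0<\zeta\le D/2\le T$. Thus (4.11) holds with $e'=-e_0$ and $\xi=(0,-1,-1+\zeta/T)$. The displacement is $\hat s$, and the next step is $t_0$ by (4.14).

This gives a cycle of length $2(N+2)$, with $\kappa=LT/h\le6\bar T/h$. ∎

### 4.4. Proof of Theorem 1.1

If $h<\kappa^{-1/3}$, then $h^3\kappa<1\le2-h$. Every principal submatrix of $A^\top A$ has its spectrum in $[\sigma,L]$, so Theorem 3.2 gives local convergence. Theorem 4.3 excludes every $h$ with $h^3\kappa\ge C_1$.

If $h\kappa<2$, all steps lie in the compact interval $[h/L,h/\sigma]\subset(0,2/L)$. Soft thresholding is nonexpansive and $x^*$ is a fixed point of (1.2). Hence $\|e_{k+1}\|\le\|I-t_kA^\top A\|\,\|e_k\|$, with a factor uniformly less than $1$.

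Conversely, suppose that $h\kappa\ge\max\{C_2,C_1/h_0^2\}$. Theorem 4.4 gives a cycle if $h\le h_0$, and Theorem 4.3 gives one if $h>h_0$. ∎

## 5. Some extensions

First, consider minimizing $f$ subject to bounds $l_i\le x_i\le u_i$, where $l_i<u_i$ and infinite bounds are allowed. Replace soft thresholding in (1.2) by projection onto the box. Lemma 2.1 remains valid with the following cone: $\mathcal C_i=\mathbb R$ at an interior coordinate, $\mathcal C_i=\{0\}$ if $g_i^*\ne0$, and $\mathcal C_i$ is the feasible half-line otherwise.

The proof of Theorem 3.2 then applies unchanged, with $J=\{i:g_i^*=0\}$. After a rotation, the examples of Lemmas 4.1 and 4.2 are bound-constrained quadratic programs. Thus the projected method of [3] with the long step, applied to strongly convex quadratic programs, also has a local damping threshold of order $\kappa^{-1/3}$.

Second, consider the trace norm version of NBBL1 in [14, Section 4], again without line search. Given a problem (1.4), define on $\mathbb R^{n\times n}$
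$$\tilde F(X)=\tfrac12\|A\operatorname{diag}(X)-b\|^2+\frac\sigma2\sum_{i\ne j}X_{ij}^2+\mu\|X\|_*.$$
The smooth part has the same condition number, and its gradient at a diagonal matrix is diagonal. Singular value thresholding acts on diagonal matrices by entrywise soft thresholding. Every cycle of Section 4 is therefore a cycle for $\tilde F$.

The contraction argument also carries over. So the global threshold of the long step, for strongly convex least squares with trace norm regularization, is again of order $1/\kappa$. The local threshold is $O(\kappa^{-1/3})$. We do not claim a matching lower bound here, since Lemma 2.1 uses the polyhedral structure of the $\ell_1$-norm.

## 6. Conclusions

For strongly convex $\ell_1$-regularized least squares and the long BB step, we have determined the order of damping at which the line search of NBBL1 can be dropped. It is $\kappa^{-1/3}$ for local convergence and $\kappa^{-1}$ for global convergence. Three variables suffice to show that neither exponent can be improved.

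These are worst-case statements. The local cycles have degenerate minimizers, we have not shown that any of the cycles attracts nearby runs, and the constants are not optimized. Local thresholds for the short BB step, the $\ell_2$-norm and the trace norm are not determined here.
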